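# Optimal Quantum Learning of Boolean Linear Functions w.r.t. Unknown and Correlated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro showed that a linear function on $n$ bits can be learned from $O(\ln n)$ quantum examples w.r.t. a known product distribution of bounded bias, and from $O(1)$ examples if the bias is below a small multiple of $n^{-1/2}$. We determine the sample complexity, up to absolute constant factors, for every bias vector and every confidence level. One algorithm attains it without knowing the bias vector. In particular, constantly many examples suffice precisely up to bias $n^{-\Omega(1)}$. We then drop the independence of the input bits. The optimal worst-case bound persists for unknown distributions in which each bit has bounded bias given all other bits. It also persists for known Santha–Vazirani sources, where we find the exact first- and second-order terms. For unknown Santha–Vazirani sources it fails, and we determine this sample complexity as well: at any fixed positive bias, $n-O(\ln n)$ quantum examples are necessary.

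## 1. Introduction

A quantum example, in the sense of Bshouty and Jackson [3], is a superposition of labelled inputs whose squared amplitudes are the input probabilities. If a learner has to cope with all input distributions, such examples save at most a constant factor over classical ones [1]. For particular distributions the saving can be far larger. Under the uniform distribution, the Bernstein–Vazirani algorithm [2] identifies a linear function on $n$ bits from constantly many quantum examples, whereas about $n$ classical examples are needed.

Caro [4] studied how much of this advantage remains when the inputs are biased. For a known product distribution with all biases at most $\tau$ in absolute value, his main theorem gives failure probability $\delta$ with
$$O\!\left(\frac{\ln(n/\delta)}{\ln\big(2/(1+\tau^2)\big)}\right)$$
examples. (His boundedness parameter is $c=1-\tau$.) For $\tau<1/\sqrt{2n}$ he gives a second bound without the factor $\ln n$, and he handles an unknown bias vector with $O(n^2\ln n)$ examples. At fixed $\tau$, his quantum lower bounds do not grow with $n$. He asks for such a lower bound and for the bias at which the sample complexity changes its behaviour. We answer both questions, and we determine how far the assumptions "known" and "product" can be removed.

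### 1.1 Overview of the Results

Throughout, $n\ge2$, $0<\delta\le 1/3$, $0<\tau<1$, and
$$T:=\frac{\ln n}{\ln(1/\tau)}.$$
Implied constants are absolute unless a parameter is declared fixed.

**Every product distribution.** For a bias vector $\mu\in(-1,1)^n$, let $I=\{1,\dots,n\}$ if no entry is negative. Otherwise obtain $I$ by deleting one index $i_*$ at which $\mu_i$ is smallest. Put
$$S(k):=2^{-k}+\sum_{i\in I}|\mu_i|^k,\qquad \kappa(\mu,\delta):=\min\{k\in\mathbb N: S(k)\le\delta\}.\tag{1.1}$$
The sample complexity is $\Theta(\kappa(\mu,\delta))$ (Theorems 5.3 and 6.3). The upper bound uses single-qubit measurements and no information about $\mu$. The lower bound holds for learners that know $\mu$ and measure all examples jointly.

**Correlated distributions.** The worst case over product distributions of bias at most $\tau$ is therefore
$$\Theta\!\left(\ln\frac1\delta+\frac{\ln(n/\delta)}{\ln(1/\tau)}\right).\tag{1.2}$$
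The same bound holds for two much larger families (Theorem 6.5).

- The first consists of *unknown* distributions in which every bit has bias at most $\tau$ given all other bits. It includes Ising models of bounded width and arbitrary distributions perturbed by independent bit flips.
- The second consists of *known* distributions in which every bit has bias at most $\tau$ given the preceding bits, that is, Santha–Vazirani sources [17]. Here, for fixed $\tau$ and $\delta$, the optimal number of examples is $T+(\Phi^{-1}(1-\delta)+o(1))\sqrt T$, where $\Phi$ is the standard normal distribution function.

**The limit of the extension.** For *unknown* Santha–Vazirani sources and $\delta=1/3$, the sample complexity is $\Theta(L+T)$ (Theorem 6.6), where
$$q:=\frac{1+\sqrt{1-\tau^2}}2,\qquad L:=\min_{\ell\in\{0,\dots,n\}}\big(\ell+q^{\ell-n}\big).\tag{1.3}$$
For fixed $\tau$ it lies between $n-O(\ln n)$ and $n+O(1)$. Knowing the distribution thus reduces the number of examples exponentially.

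### 1.2 Related Work

The closest work is [4], whose bounds are, to our knowledge, the best previously available for this problem. It uses the biased quantum Fourier transform of Kanade, Rocchetto and Severini [14]. Non-uniform quantum examples for a different class, periodic neurons on real inputs, are studied in [15].

Our Algorithm 1 combines a controlled version of the transform of [14], which is state preparation as in [10] run backwards, with successive cancellation decoding as in [19]. On product distributions it reduces to Caro's first learning procedure. Algorithm 2 is the bitwise majority vote that Cross, Smith and Smolin [6] used for noisy *uniform* examples; our contribution is its analysis for arbitrary distributions. Algorithm 3 adds a correction of the least reliable bit, known in coding theory as Wagner's rule [18].

Lemma 6.1 is an instance of the known solution of state discrimination for abelian group orbits [7]; see also [1, 5, 16]. Theorem 6.4 is motivated by the pseudorandomness of subset states [9, 13], which shows that non-negative amplitudes can conceal coherence. Its ensemble is different, since all conditional biases must be small, and we give a direct proof.

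### 1.3 Structure of the Paper

Sections 2 and 3 contain the tools and the learning problem. Section 4 develops the subroutines. Upper bounds are proved in Section 5. Lower bounds are proved in Section 6, which ends by comparing the two. Section 7 lists open questions, and Appendix A treats noise.

## 2. Preliminaries

### 2.1 Basic Notation and Inequalities

We work in $\mathbb F_2^n$ with unit vectors $e_i$ and write $x_{<i}=(x_1,\dots,x_{i-1})$. The Pauli operators on qubit $i$ are $X_i$ and $Z_i$, and $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. We use three published inequalities.

**Lemma 2.1** (Hoeffding [12]). *If $Y$ is a sum of $k$ independent random variables with values in $[-1,1]$, then $\mathbb P[Y\le \mathbb EY-t]\le e^{-t^2/(2k)}$ for $t\ge0$.*

In particular,
$$\mathbb P[\mathrm{Bin}(4k,\tfrac12)<k]\le e^{-k/2}.\tag{2.1}$$

**Lemma 2.2** (Helstrom [11]). *If a measurement identifies each of two pure states $|\psi\rangle,|\psi'\rangle$ with error at most $\varepsilon\le1/2$, then $|\langle\psi|\psi'\rangle|^2\le4\varepsilon(1-\varepsilon)$.*

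**Lemma 2.3** (Gao [8, Theorem 1]). *For a unit vector $|\psi\rangle$ and orthogonal projectors $\Pi_1,\dots,\Pi_n$,*
$$\|\Pi_1\cdots\Pi_n|\psi\rangle\|^2\ge1-4\sum_i\|(\mathbb 1-\Pi_i)|\psi\rangle\|^2 .$$

### 2.2 Biased and Correlated Distributions

The *bias* of a random bit $b$ is $\mathbb E(-1)^b$. The product distribution with biases $\mu_1,\dots,\mu_n$ is denoted by $D_\mu$. This agrees with [4], where the variables are $(-1)^{x_i}$.

For an arbitrary distribution $D$ on $\mathbb F_2^n$, let $\mu_i(x_{<i})$ be the bias of $x_i$ given $x_{<i}$, taken to be $0$ on prefixes of probability zero. Consider the classes
$$\mathrm{Prod}_\tau\subseteq \mathrm{SSV}_\tau\subseteq\mathrm{SV}_\tau .$$

- $\mathrm{Prod}_\tau$ consists of the $D_\mu$ with all $|\mu_i|\le\tau$.
- $\mathrm{SSV}_\tau$, the *strong* Santha–Vazirani sources, consists of the $D$ with $(1-\tau)D(x+e_i)\le(1+\tau)D(x)$ for all $x$ and $i$. This says that each bit has bias in $[-\tau,\tau]$ given all other bits.
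- $\mathrm{SV}_\tau$ consists of the $D$ with $|\mu_i(x_{<i})|\le\tau$ for all $x$ and $i$.

The class $\mathrm{SSV}_\tau$ is convex, so it contains all mixtures of members of $\mathrm{Prod}_\tau$. In particular, it contains the result of taking any distribution and flipping each bit independently with probability $(1-\tau)/2$. It also contains every Ising model whose fields and couplings satisfy $|h_i|+\sum_j|J_{ij}|\le\operatorname{artanh}\tau$ for all $i$.

For any $D$ define
$$\sigma_i:=\sqrt{\mathbb E_{x\sim D}\,\mu_i(x_{<i})^2},\qquad \beta_i:=\sum_x\sqrt{D(x)D(x+e_i)},\qquad \nu_i:=\sqrt{1-\beta_i^2}.$$
If $t$ denotes the bias of $x_i$ given all other bits, then $\beta_i=\mathbb E\sqrt{1-t^2}$. Hence $\sigma_i\le\tau$ on $\mathrm{SV}_\tau$, $\nu_i\le\tau$ on $\mathrm{SSV}_\tau$, and $\sigma_i=\nu_i=|\mu_i|$ for $D_\mu$.

## 3. The Learning Problem

The learner receives $m$ copies of
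$$|\psi_a\rangle=\sum_x\sqrt{D(x)}\,|x,\,a\cdot x\rangle$$
and has to output $a\in\mathbb F_2^n$. Let $m(D,\delta)$ be the least $m$ for which some measurement, possibly depending on $D$, does so with probability at least $1-\delta$ for every $a$.

For a class $\mathcal D$ of distributions, the sample complexity with *known* distribution is
$$m_{\rm kn}(\mathcal D,\delta):=\sup_{D\in\mathcal D}m(D,\delta).$$
The sample complexity with *unknown* distribution, $m_{\rm un}(\mathcal D,\delta)$, is the least $m$ for which a single measurement works for all $D\in\mathcal D$ and all $a$. Both quantities grow with the class, and $m_{\rm kn}\le m_{\rm un}$.

Measuring $|\psi_a\rangle$ in the computational basis gives a *classical example* $(x,a\cdot x)$ with $x\sim D$.

## 4. Bernstein–Vazirani Subroutines for Arbitrary Distributions

Define the *phase state* $|\phi_a\rangle=\sum_x\sqrt{D(x)}(-1)^{a\cdot x}|x\rangle$. Then
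$$|\psi_a\rangle=\tfrac1{\sqrt2}\big(|\phi_0\rangle|+\rangle+|\phi_a\rangle|-\rangle\big).\tag{4.1}$$
Measuring the label qubits in the basis $|\pm\rangle$ and keeping the outcomes "$-$" therefore turns $m$ examples into $K\sim\mathrm{Bin}(m,\frac12)$ copies of $|\phi_a\rangle$.

A *Fourier sample* is the string $j$ obtained by applying a Hadamard gate to every qubit of $|\phi_a\rangle$ and measuring. Producing it requires no knowledge of $D$.

**Lemma 4.1.** *Let $j$ be a Fourier sample.*

1. *For every $D$ and $i$, we have $\mathbb E(-1)^{j_i+a_i}=\beta_i$.*
2. *For $D\in\mathrm{SV}_\tau$ and $0\le r\le n$, the last $r$ bits of $j$ equal those of $a$ with probability at least $q^r$.*

**Proof.** For the first claim, $\mathbb E(-1)^{j_i}=\langle\phi_a|X_i|\phi_a\rangle=(-1)^{a_i}\beta_i$.

For the second, write $x=(u,z)$ with $z\in\mathbb F_2^r$. The probability in question is
$$\sum_uD(u)\Big(2^{-r/2}\sum_z\sqrt{D(z\mid u)}\Big)^2.$$
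For $|t|\le\tau$ we have
$$\sqrt{\tfrac{1+t}2}+\sqrt{\tfrac{1-t}2}=\sqrt{1+\sqrt{1-t^2}}\ \ge\ \sqrt{2q},\tag{4.2}$$
with equality if $|t|=\tau$. Summing over the bits of $z$ from last to first gives $\sum_z\sqrt{D(z\mid u)}\ge(2q)^{r/2}$. $\square$

When $D$ is known, the qubits can be disentangled one at a time. Put
$$|\theta_t\rangle=\sqrt{\tfrac{1+t}2}\,|0\rangle+\sqrt{\tfrac{1-t}2}\,|1\rangle,\qquad H_t=\frac1{\sqrt2}\begin{pmatrix}\sqrt{1+t}&\sqrt{1-t}\\ \sqrt{1-t}&-\sqrt{1+t}\end{pmatrix}.$$
The matrix $H_t$ is the one-qubit biased Fourier transform. It is unitary and self-inverse, and
$$H_t|\theta_t\rangle=|0\rangle,\qquad H_tZ|\theta_t\rangle=t|0\rangle+\sqrt{1-t^2}\,|1\rangle.\tag{4.3}$$
Let $R_i$ apply $H_{\mu_i(x_{<i})}$ to qubit $i$, controlled on the first $i-1$ qubits being $x_{<i}$. Let $|\phi_{a,i}\rangle$ be the phase state of $(a_1,\dots,a_i)$ w.r.t. the marginal of $D$ on the first $i$ bits, followed by $|0^{n-i}\rangle$. Thus $|\phi_{a,n}\rangle=|\phi_a\rangle$.

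**Lemma 4.2.** *We have $R_iZ_i^{a_i}|\phi_{a,i}\rangle=|\phi_{a,i-1}\rangle$. Moreover, measuring qubit $i$ of $R_i|\phi_{a,i}\rangle$ gives $0$ with probability $1$ if $a_i=0$, and with probability $\sigma_i^2$ if $a_i=1$.*

**Proof.** Apply (4.3) to each term of
$$|\phi_{a,i}\rangle=\sum_{x_{<i}}\sqrt{D(x_{<i})}\,(-1)^{a_{<i}\cdot x_{<i}}\,|x_{<i}\rangle\otimes Z^{a_i}|\theta_{\mu_i(x_{<i})}\rangle\otimes|0^{n-i}\rangle.\qquad\square$$

## 5. Quantum Sample Complexity Upper Bounds

### 5.1 Known Distributions

For correlated $D$, measuring qubit $i$ in each copy separately can destroy coherence that is needed for the remaining bits. We therefore ask one binary question about all copies together.

> **Algorithm 1.** *Input:* $m$ examples and the conditional biases of $D$.
>
> 1. Extract $K$ phase states using (4.1).
> 2. For $i=n,n-1,\dots,1$:
>    - Measure $\{P_i,\mathbb 1-P_i\}$, where $P_i=(R_i\,|0\rangle\langle0|_i\,R_i)^{\otimes K}$. Set $o_i=0$ on outcome $P_i$, and $o_i=1$ otherwise.
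>    - Apply $R_iZ_i^{o_i}$ to every copy.
> 3. Output $o$.

The algorithm uses $O(nm)$ gates $R_i$ and $O(nm)$ further elementary gates. It is efficient whenever the conditional biases are efficiently computable.

**Theorem 5.1.** *For every distribution $D$, every $a$ and every integer $k\ge1$, Algorithm 1 fails with probability at most*
$$\mathbb P[\mathrm{Bin}(m,\tfrac12)<k]+4\sum_{i=1}^n\sigma_i^{2k}.$$

**Proof.** Condition on a value $K\ge k$. Let $C_i$ be the projector of the correct outcome in round $i$, so $C_i=P_i$ if $a_i=0$ and $C_i=\mathbb 1-P_i$ otherwise. Define
$$W_n=\mathbb 1,\qquad W_{i-1}=(R_iZ_i^{a_i})^{\otimes K}W_i,\qquad \Pi_i=W_i^\dagger C_iW_i.$$
On the branch where all outcomes are correct, round $i$ applies the operator $W_{i-1}W_i^\dagger C_i=W_{i-1}\Pi_iW_i^\dagger$. The success probability is therefore
$$\big\|\Pi_1\cdots\Pi_n|\phi_a\rangle^{\otimes K}\big\|^2 .$$
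By Lemma 4.2, $W_i|\phi_a\rangle^{\otimes K}=|\phi_{a,i}\rangle^{\otimes K}$. By the same lemma, $\|(\mathbb 1-\Pi_i)|\phi_a\rangle^{\otimes K}\|^2$ equals $0$ if $a_i=0$, and equals $\sigma_i^{2K}\le\sigma_i^{2k}$ if $a_i=1$. Lemma 2.3 completes the proof. $\square$

### 5.2 Unknown Distributions

> **Algorithm 2.** *Input:* $m$ examples.
>
> 1. Extract $K$ phase states and turn them into Fourier samples $j^{(1)},\dots,j^{(K)}$.
> 2. Compute the margins $M_i=\sum_t(-1)^{j_i^{(t)}}$.
> 3. Output $o$, where $o_i=1$ if and only if $M_i<0$.

**Theorem 5.2.** *For every distribution $D$, every $a$ and every integer $k\ge1$, Algorithm 2 fails with probability at most*
$$\mathbb P[\mathrm{Bin}(m,\tfrac12)<k]+\sum_{i=1}^n\nu_i^{k}.$$

**Proof.** Condition on a value $K\ge k$ and put $Y_i=(-1)^{a_i}M_i$. Bit $i$ is correct if $Y_i>0$. By Lemma 4.1, $Y_i$ is a sum of $K$ independent signs of mean $\beta_i\ge0$. Hence
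$$\mathbb P[Y_i\le0]\le\inf_{s\ge0}\Big(\tfrac{1+\beta_i}2e^{-s}+\tfrac{1-\beta_i}2e^{s}\Big)^K=\nu_i^K\le\nu_i^k.$$
Now take a union bound over $i$. $\square$

### 5.3 Unknown Product Distributions

A coordinate with bias near $-1$ is hard for Fourier sampling. However, its input bit is usually $1$, so a classical example reveals its coefficient once all other coefficients are known. This is why one index is omitted in (1.1). The next algorithm exploits this without being told the index.

> **Algorithm 3.** *Input:* $m\ge5$ examples. Put $k=\lfloor m/5\rfloor$.
>
> 1. Extract phase states from $4k$ examples. Abort if there are fewer than $k$.
> 2. From the first $k$ of them, compute the margins $M_i$ and the string $o$ as in Algorithm 2.
> 3. Draw $k$ classical examples $(x,y)$. If $o\cdot x\ne y$ for one of them, flip one bit $o_i$ for which $|M_i|$ is smallest.
> 4. Output $o$.

We will use the inequality $S(2k)\le S(k)^2$, which is immediate from (1.1).

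**Theorem 5.3.** *For every $\mu\in(-1,1)^n$ and every $a$, Algorithm 3 fails w.r.t. $D_\mu$ with probability at most $3S(k/8)$. This is at most $\delta$ whenever $m\ge80\,\kappa(\mu,\delta)$.*

**Proof.** By (2.1), the algorithm aborts with probability at most $e^{-k/2}\le2^{-k/8}$. Condition on not aborting. Then $Y_i=(-1)^{a_i}M_i$ is a sum of $k$ independent signs of mean $\beta_i=\sqrt{1-\mu_i^2}$.

We need the inequality
$$e^{-(1-t^2)}\le\max\{\tfrac12,t\}\qquad(0\le t\le1).\tag{5.1}$$
For $t\le\frac12$ it follows from $e^{-3/4}<\frac12$. On $[\frac12,1]$, the function $1-t^2+\ln t$ is concave and non-negative at both endpoints.

We claim that for every $i$,
$$\mathbb P[Y_i\le k\beta_i/2]\le|\mu_i|^{k/8}.\tag{5.2}$$
For $|\mu_i|\ge\frac12$, Lemma 2.1 gives the bound $e^{-k\beta_i^2/8}$, and (5.1) applies. For $\mu_i=0$ we have $Y_i=k$ with certainty.

Suppose now that $0<|\mu_i|<\frac12$. The event in (5.2) forces the number $N$ of negative signs to be at least $k/4$. Each sign is negative with probability
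$$\frac{1-\beta_i}2=\frac{\mu_i^2}{2(1+\beta_i)}\le\frac{\mu_i^2}{2+\sqrt3}.$$
Consequently,
$$\mathbb E\,|\mu_i|^{-2N}\le(3-\sqrt3)^k\le2^{3k/8}\le|\mu_i|^{-3k/8}.$$
Markov's inequality gives $\mathbb P[N\ge k/4]\le|\mu_i|^{k/2-3k/8}$, which proves (5.2).

Thus, except with probability $S(k/8)$, the algorithm does not abort and $Y_i>k\beta_i/2$ for all $i\in I$. If $I$ contains all indices, then $o=a$ and step 3 changes nothing.

Otherwise put $\beta=\min_{i\in I}\beta_i$ and exclude two further events.

- The event $Y_{i_*}\le-k\beta/2$. Since $\mathbb EY_{i_*}\ge0$, Lemma 2.1 and (5.1) bound its probability by $e^{-k\beta^2/8}\le S(k/8)$.
- The event that $x_{i_*}=0$ in all $k$ classical examples. Since $\mu_{i_*}<0$, its probability is at most $2^{-k}\le S(k/8)$.

If $o=a$ after step 2, then step 3 again changes nothing. If not, then $o=a+e_{i_*}$ and $Y_{i_*}\le0$. Hence $|M_{i_*}|<k\beta/2<|M_i|$ for all $i\in I$. An example with $x_{i_*}=1$ exposes the inconsistency, and step 3 flips bit $i_*$.

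The total failure probability is at most $3S(k/8)$. If $m\ge80\kappa$, then $k/8\ge2\kappa$, so $3S(k/8)\le3\delta^2\le\delta$. $\square$

### 5.4 Unknown Santha–Vazirani Sources

On $\mathrm{SV}_\tau$ the parameters $\nu_i$ need not be bounded away from $1$. Here we find a suffix of $a$ by Fourier sampling and the rest by linear algebra.

**Theorem 5.4.** *We have $m_{\rm un}(\mathrm{SV}_\tau,\frac13)=O(L+T)$, and also $m_{\rm un}(\mathrm{SV}_\tau,\frac13)\le n+\lceil12/(1-\tau)^2\rceil$.*

**Proof.** Put $\gamma=(1+\tau)/2$. A subspace $V$ of codimension $d$ is defined by $d$ linear equations whose last variables are distinct. Each equation prescribes one bit as a function of the preceding bits. Therefore
$$D(V)\le\gamma^d\qquad\text{for all }D\in\mathrm{SV}_\tau.\tag{5.3}$$

*Classical examples.* Let $N$ be the number of classical examples drawn until their inputs span $\mathbb F_2^n$, at which point $a$ is determined. Then $N\ge n$, and by (5.3),
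$$\mathbb E[N-n]\le\sum_{d=1}^n\frac{\gamma^d}{1-\gamma^d}\le\sum_{d=1}^n\frac{\min\{\gamma^d,1/d\}}{1-\gamma}\le\min\Big\{\frac4{(1-\tau)^2},\frac{2(1+\ln n)}{1-\tau}\Big\}.$$
Markov's inequality gives the second claim, as well as the bound $O(n+\ln n/(1-\tau))$.

*Large bias.* Let $\tau\ge\frac12$. Since $q\le1-\tau^2/4$, we have $q^{\ell-n}\ge(n-\ell)/16$, and so $L\ge n/16$. Also $\ln(1/\tau)\le2(1-\tau)$. The classical bound is therefore $O(L+T)$.

*Small bias.* Let $\tau<\frac12$, let $\ell$ attain the minimum in (1.3), and put $r=n-\ell$. Use $N'=\lceil4q^{-r}\rceil$ examples for Fourier sampling. Call a string a *candidate* if its last $r$ bits agree with those of some Fourier sample. By (4.1) and Lemma 4.1, $a$ is a candidate except with probability $(1-q^r/2)^{N'}\le e^{-2}<\frac16$.

There are at most $N'2^\ell$ candidates. By (5.3), a wrong candidate is consistent with a fresh classical example with probability at most $\frac34$. Hence $\lceil\log_{4/3}(6N'2^\ell)\rceil$ such examples eliminate all wrong candidates, except with probability $\frac16$. The total number of examples is $O(L)$, and the surviving candidate is found by solving one linear system per Fourier sample. $\square$

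## 6. Sample Complexity Lower Bounds

### 6.1 Known Distributions

For a function $Q\ge0$ on $\mathbb F_2^n$, put
$$F(Q):=\sum_z\sqrt{2^{-n}Q(z)}.$$
Given $D$, let $Q_m$ be the law of $\sum_{t=1}^mb_tx^{(t)}$, where the $x^{(t)}\sim D$ and the fair bits $b_t$ are all independent. This is the lazy random walk with step distribution $D$ after $m$ steps.

**Lemma 6.1** (cf. [7]). *For uniformly random $a$, every measurement on $|\psi_a\rangle^{\otimes m}$ outputs $a$ with probability at most $F(Q_m)^2$.*

**Proof.** A Hadamard gate on the label maps $|\psi_a\rangle$ to $\sum_{x,b}\sqrt{D(x)/2}\,(-1)^{a\cdot(bx)}|x,b\rangle$. Group the terms of the $m$-th tensor power by $z=\sum_tb_tx^{(t)}$. This gives
$$|\Psi_a\rangle=\sum_{z:\,Q_m(z)>0}\sqrt{Q_m(z)}\,(-1)^{a\cdot z}|v_z\rangle,$$
where the unit vectors $|v_z\rangle$ do not depend on $a$. For a POVM $\{\Lambda_a\}$, the triangle inequality in the direct sum over $a$ yields
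$$\Big(\sum_a\|\Lambda_a^{1/2}\Psi_a\|^2\Big)^{1/2}\le\sum_z\sqrt{Q_m(z)}\Big(\sum_a\|\Lambda_a^{1/2}v_z\|^2\Big)^{1/2}=\sum_z\sqrt{Q_m(z)}.$$
Square and divide by $2^n$. $\square$

Even for $D=D_\mu$, the law $Q_m$ is only a mixture of product distributions. For non-negative biases, a monotonicity argument controls the components of this mixture together.

**Lemma 6.2.** *Let $D=D_\mu$ with $\mu\in[0,1)^n$. For every integer $k\ge1$,*
$$F(Q_m)\le\exp\Big(-\frac18\sum_i\mu_i^{2k}\Big)+\sqrt{\mathbb P[\mathrm{Bin}(m,\tfrac12)>k]}.$$

**Proof.** The sum of $j$ independent samples has the product law $D^{(j)}$ with biases $\mu_i^j$, where $D^{(0)}$ is the point mass at $0$. Thus
$$Q_m=\sum_j\mathbb P[\mathrm{Bin}(m,\tfrac12)=j]\,D^{(j)}=Q'+Q'',$$
where $Q'$ collects the terms with $j\le k$. We have $F(Q_m)\le F(Q')+F(Q'')$. By Cauchy–Schwarz, $F(Q'')$ is at most the square root of the mass of $Q''$. This is the second term of the claim.

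For $Q'$, use the weight
$$w(z)=\big(2^nD^{(k)}(z)\big)^{-1/2}=\prod_i\big(1+(-1)^{z_i}\mu_i^k\big)^{-1/2}.$$
The $i$-th factor is at least as large at $z_i=1$ as at $z_i=0$. Under $D^{(j)}$, the probability of $z_i=1$ is $(1-\mu_i^j)/2$, which is non-decreasing in $j$. Hence, for $j\le k$,
$$\mathbb E_{D^{(j)}}w\le\mathbb E_{D^{(k)}}w=F(D^{(k)}).$$
Also $2^{-n}\sum_z1/w(z)=F(D^{(k)})$. Cauchy–Schwarz now gives
$$F(Q')^2\le\Big(\sum_zQ'(z)w(z)\Big)\Big(2^{-n}\sum_z\frac1{w(z)}\Big)\le F(D^{(k)})^2=\prod_i\frac{1+\sqrt{1-\mu_i^{2k}}}2 .$$
The $i$-th factor on the right is at most $1-\mu_i^{2k}/4\le\exp(-\mu_i^{2k}/4)$. $\square$

**Theorem 6.3.** *For every $\mu\in(-1,1)^n$,*
$$\tfrac1{720}\,\kappa(\mu,\delta)\le m(D_\mu,\delta)\le80\,\kappa(\mu,\delta).$$

**Proof.** The upper bound is Theorem 5.3. For the lower bound, suppose that $m$ examples suffice; necessarily $m\ge1$. Assume first that $\delta\le1/100$.

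We remove negative biases by pairing them. Order the negative coordinates so that their absolute biases are $t_1\ge\dots\ge t_h$, with $i_*$ first. Let $A$ be the surjective linear map that outputs every non-negative coordinate and, for each $1\le j\le h/2$, the sum of the $(2j-1)$-th and the $2j$-th negative coordinate.

The image of $D_\mu$ under $A$ is a product distribution $D_{\mu'}$. Its biases are the non-negative $\mu_i$ and the products $t_{2j-1}t_{2j}$. With $t_{h+1}:=0$,
$$(t_{2j-1}t_{2j})^{2m}\ge t_{2j}^{4m}\ge\tfrac12\big(t_{2j}^{4m}+t_{2j+1}^{4m}\big).$$
It follows that $\sum_j(\mu'_j)^{2m}\ge\frac12\sum_{i\in I}|\mu_i|^{4m}$.

The map $A$ sends the walk for $D_\mu$ to the walk for $D_{\mu'}$. By Cauchy–Schwarz on each fibre of $A$, it does not decrease $F$, where $F$ is computed in the respective dimension. Lemma 6.1 and Lemma 6.2 with $k=m$ therefore give
$$1-\delta\le\exp\Big(-\frac18\sum_{i\in I}|\mu_i|^{4m}\Big),\qquad\text{so}\qquad\sum_{i\in I}|\mu_i|^{4m}\le\frac{8\delta}{1-\delta}\le9\delta.$$

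Next, $\langle\psi_0|\psi_a\rangle=\frac12\big(1+\prod_{i:a_i=1}\mu_i\big)$. One of $\mu_1$, $\mu_2$, $\mu_1\mu_2$ is non-negative, so this overlap is at least $\frac12$ for some $a\ne0$. Lemma 2.2 gives $4^{-m}\le4\delta$, and hence $2^{-4m}\le\delta$.

Altogether $S(4m)\le10\delta$. Thus $S(8m)\le100\delta^2\le\delta$, which means $\kappa(\mu,\delta)\le8m$.

If $1/100<\delta\le1/3$, repeat the learner $90$ times and return the most frequent answer. By Lemma 2.1, this fails with probability at most $e^{-5}<1/100$. Hence $\kappa(\mu,\delta)\le\kappa(\mu,1/100)\le720m$. $\square$

### 6.2 Unknown Distributions

In the following construction, the target depends only on the first $\ell$ bits, and these bits are exactly uniform. The remaining bits carry small random biases, which act as a record of the first $\ell$ bits. A learner that knows the biases can erase this record, as Algorithm 1 does. Without that knowledge, the examples are essentially classical.

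**Theorem 6.4.** *Let $m\ge1$ and $1\le\ell\le n$. For every measurement on $m$ examples there are $D\in\mathrm{SV}_\tau$ and $a$ for which it outputs $a$ with probability at most*
$$\Big(2^{(m-\ell)/2}+\sqrt{\tbinom m2 2^{-\ell}+m\,q^{\,n-\ell}}\Big)^2.\tag{6.1}$$
*Consequently,*
$$m_{\rm un}(\mathrm{SV}_\tau,\tfrac13)\ge\max\Big\{\frac L9,\ n-4-\frac{4\ln(4n)}{\tau^2}\Big\}.$$

**Proof.** Put $r=n-\ell$. Choose $a$ uniformly from $\mathbb F_2^\ell\times\{0^r\}$. Independently, choose independent uniform signs $s(v)$ for all binary strings $v$ of length $\ell,\dots,n-1$. Let $D_s\in\mathrm{SV}_\tau$ be uniform on the first $\ell$ bits and have conditional biases $\mu_i(x_{<i})=\tau\,s(x_{<i})$ for $i>\ell$. We bound the success probability $p$ averaged over $a$ and $s$.

*Step 1: the suffix states.* Write
$$\sum_x\sqrt{D_s(x)}\,|x\rangle=2^{-\ell/2}\sum_{u\in\mathbb F_2^\ell}|u\rangle|\chi_u\rangle,\qquad|\chi_u\rangle=\sum_{z\in\mathbb F_2^r}\sqrt{D_s(z\mid u)}\,|z\rangle.$$
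The random vectors $\chi_u$ depend on disjoint sets of signs, so they are independent.

Each amplitude of $\chi_u$ is a product of $r$ independent factors, and by (4.2) each factor has mean $\sqrt{q/2}$. With $|e\rangle:=|+\rangle^{\otimes r}$, this gives $\mathbb E\chi_u=q^{r/2}e$. Moreover, (4.2) holds with equality for every conditional bias in the suffix. Summing from the last bit to the first therefore gives $\langle e|\chi_u\rangle=q^{r/2}$ for *every* choice of signs. Hence the vectors
$$\xi_u:=(\mathbb 1-|e\rangle\langle e|)\chi_u$$
are independent and satisfy $\mathbb E\xi_u=0$ and $\|\xi_u\|^2=1-q^r$.

*Step 2: a projection.* Let
$$\Gamma=\Big(2^{-\ell/2}\sum_u|u\rangle|\chi_u\rangle\Big)^{\otimes m}.$$
Project $\Gamma$ onto the subspace in which the $m$ prefixes are distinct and every suffix register is orthogonal to $e$. The result is $G=\sum_UG_U$, where $U$ ranges over the $m$-element subsets of $\mathbb F_2^\ell$ and
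$$G_U=2^{-\ell m/2}\sum_{\substack{(u_1,\dots,u_m)\\ \text{an ordering of }U}}\ \bigotimes_{t=1}^m|u_t\rangle|\xi_{u_t}\rangle.$$
The squared norm of $G$ is $(1-q^r)^m$ times the probability that $m$ uniform prefixes are distinct. Thus, for every $s$,
$$\|\Gamma-G\|^2=1-\|G\|^2\le\tbinom m22^{-\ell}+mq^r.\tag{6.2}$$
The $G_U$ are mutually orthogonal, so $\sum_U\|G_U\|^2\le1$.

If $U\ne U'$, pick $u\in U\setminus U'$. Then $G_U$ is linear in $\xi_u$, while $G_{U'}$ does not involve $\xi_u$. By Step 1, $\mathbb E_s|G_U\rangle\langle G_{U'}|=0$. Therefore
$$\mathbb E_s|G\rangle\langle G|=\sum_U\mathbb E_s|G_U\rangle\langle G_U|.\tag{6.3}$$

*Step 3: counting labels.* Let $V_a$ be the $m$-th tensor power of the isometry $|x\rangle\mapsto|x,a\cdot x\rangle$. The learner's input is $V_a\Gamma$. Let $\{\Lambda_a\}$ be its POVM, which does not depend on $s$.

For fixed $s$ and $U$, the vector $V_aG_U$ depends on $a$ only through the $m$ labels of the prefixes in $U$. It therefore takes at most $2^m$ values, all of norm $\|G_U\|$. The operators $\Lambda_a$ belonging to one such value sum to at most $\mathbb 1$. Hence
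$$\sum_{a\in\mathbb F_2^\ell\times\{0^r\}}\|\Lambda_a^{1/2}V_aG_U\|^2\le2^m\|G_U\|^2.$$
Together with (6.3), this gives $\mathbb E_{a,s}\|\Lambda_a^{1/2}V_aG\|^2\le2^{m-\ell}$. Since $p=\mathbb E_{a,s}\|\Lambda_a^{1/2}V_a\Gamma\|^2$, Minkowski's inequality and (6.2) prove (6.1).

*Step 4: the sample bound.* Let $m=m_{\rm un}(\mathrm{SV}_\tau,\frac13)\ge1$. If $m+4>n$, then $L\le n+1\le5m$, and both bounds hold.

Otherwise take $\ell=m+4$. Then $\binom m22^{-\ell}\le3/128$. Since $\big(\frac14+\sqrt{3/128+1/4}\big)^2<\frac23$, the bound (6.1) forces
$$m\,q^{\,n-m-4}\ge\tfrac14.$$
Hence $L\le(m+4)+4m\le9m$. Taking logarithms and using $\ln(1/q)\ge\tau^2/4$ also gives $n-m-4\le4\tau^{-2}\ln(4n)$. $\square$

### 6.3 Comparison of Upper and Lower Bounds

**Theorem 6.5.** *Each of the five quantities*
$$m_{\rm kn}(\mathrm{Prod}_\tau,\delta),\quad m_{\rm kn}(\mathrm{SSV}_\tau,\delta),\quad m_{\rm kn}(\mathrm{SV}_\tau,\delta),\quad m_{\rm un}(\mathrm{Prod}_\tau,\delta),\quad m_{\rm un}(\mathrm{SSV}_\tau,\delta)$$
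*has the order (1.2). For fixed $\tau,\delta$ and $n\to\infty$, the first three equal*
$$T+\big(\Phi^{-1}(1-\delta)+o(1)\big)\sqrt T,$$
*and the last two are at most $(2+o(1))T$.*

**Proof.** The lower bound in (1.2) is Theorem 6.3 for $\mu=(\tau,\dots,\tau)$. For the upper bounds, apply Theorems 5.1 and 5.2 together with (2.1), taking
$$k=\Big\lceil\frac{\ln(8n/\delta)}{\ln(1/\tau)}+2\ln\frac2\delta\Big\rceil,\qquad m=4k.$$
For fixed $\tau,\delta$ we have $k=T+O(1)$. By Lemma 2.1, $m=2k+\lceil k^{2/3}\rceil$ then already suffices for large $n$. This gives the bound $(2+o(1))T$.

For the expansion, fix $z\in\mathbb R$ and put
$$m=\lfloor T+z\sqrt T\rfloor,\qquad k_\pm=\lfloor T/2\pm T^{1/4}\rfloor.$$
Since $n\tau^{2k}=\tau^{2k-T}$, we have $n\tau^{2k_+}\to0$ and $n\tau^{2k_-}\to\infty$. By the central limit theorem, both $\mathbb P[\mathrm{Bin}(m,\frac12)\ge k_+]$ and $\mathbb P[\mathrm{Bin}(m,\frac12)>k_-]$ tend to $\Phi(z)$.

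Theorem 5.1 with $k_+$ gives success probability at least $\Phi(z)-o(1)$, uniformly on $\mathrm{SV}_\tau$. Lemmas 6.1 and 6.2 with $k_-$ show that no learner exceeds $\Phi(z)+o(1)$ on $D_{(\tau,\dots,\tau)}$. Let $z$ approach $\Phi^{-1}(1-\delta)$ from either side. $\square$

This settles the threshold question of [4]. For fixed $\delta$, the sample complexity on $\mathrm{Prod}_\tau$ is bounded if and only if $\tau\le n^{-\Omega(1)}$. It is $\Theta(\ln n)$ at every fixed positive bias. At $\tau=1-1/\ln n$, where [4] left a gap between $\ln n$ and $\ln^2n$, it is $\Theta(\ln^2n)$.

**Theorem 6.6.** *We have $m_{\rm un}(\mathrm{SV}_\tau,\frac13)=\Theta(L+T)$. In particular, as $n\to\infty$, this quantity is*

1. *bounded if and only if $\tau=O(n^{-1/2})$;*
2. *$\Theta(n^{\min\{\alpha,1\}})$ if $\tau=2\sqrt{\alpha\ln(n)/n}$ for a fixed positive $\alpha\ne1$;*
3. *between $n-O(\ln n)$ and $n+O(1)$ if $\tau$ is fixed.*

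**Proof.** The order $\Theta(L+T)$ and item 3 follow from Theorems 5.4, 6.4 and 6.5.

For item 1, note that $\ln(1/q)=\Theta(\tau^2)$. Thus $L$ is bounded exactly when $n\tau^2$ is, and in that case $T$ is bounded too.

For item 2, $T$ is bounded and $\ln(1/q)=\tau^2/4+O(\tau^4)$. Hence $q^{\ell-n}=(1+o(1))\,n^{\alpha(1-\ell/n)}$ uniformly in $\ell$. If $\alpha<1$, this is $(1+o(1))n^\alpha$ for all $\ell\le n^\alpha$, so $L=\Theta(n^\alpha)$. If $\alpha>1$, it is $\Omega(n)$ for all $\ell\le(1-1/\alpha)n$, so $L=\Theta(n)$. $\square$

## 7. Conclusion and Outlook

Theorem 6.3 gives the sample complexity of every individual product distribution up to constants. The worst cases for fixed $\tau$ and $\delta=1/3$ are as follows, with $T=\ln n/\ln(1/\tau)$.

| Class | Known distribution | Unknown distribution |
|---|---|---|
| $\mathrm{Prod}_\tau$ | $(1+o(1))T$ | between $(1-o(1))T$ and $(2+o(1))T$ |
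| $\mathrm{SSV}_\tau$ | $(1+o(1))T$ | between $(1-o(1))T$ and $(2+o(1))T$ |
| $\mathrm{SV}_\tau$ | $(1+o(1))T$ | $(1+o(1))n$ |

The following questions remain open.

- What are the leading constants for unknown distributions in $\mathrm{Prod}_\tau$ and in $\mathrm{SSV}_\tau$?
- Algorithm 1 measures several examples jointly. Do $O(\ln n)$ examples suffice for known Santha–Vazirani sources of fixed bias if each example must be measured separately?

## Appendix A. Stability w.r.t. Noise

The stability theorems of [4] assume a product distribution of bias $O(n^{-1/2})$. Algorithm 2 tolerates constant noise on all of $\mathrm{SSV}_\tau$. The second item below extends the result of [6] for the uniform distribution.

**Theorem A.1.** *Let $D\in\mathrm{SSV}_\tau$ be unknown and put $\beta=\sqrt{1-\tau^2}$. On input $\rho_1\otimes\dots\otimes\rho_m$, Algorithm 2 outputs $a$ with probability at least $1-\delta$ in each of the following cases.*

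1. *Every $\rho_t$ satisfies $\frac12\|\rho_t-|\psi_a\rangle\langle\psi_a|\|_1\le\beta/8$, and $m\ge32\beta^{-2}\ln(n/\delta)$.*
2. *Every $\rho_t$ arises from $|\psi_a\rangle$ by replacing each qubit independently, with probability $\eta<1$, by a maximally mixed qubit, and $m\ge8\beta^{-2}(1-\eta)^{-4}\ln(n/\delta)$.*

**Proof.** The margin $M_i$ is the sum, over all $m$ examples, of the outcomes of the observable
$$O_i=X_i\otimes|-\rangle\langle-|=\tfrac12(X_i-X_iX_{n+1}),$$
which has norm $1$. Suppose that $(-1)^{a_i}\operatorname{tr}(O_i\rho_t)\ge g>0$ for all $i$ and $t$. Then Lemma 2.1 and a union bound give failure probability at most $ne^{-mg^2/2}$.

By (4.1) and Lemma 4.1, the expectations of $(X_i,\,X_iX_{n+1})$ in $|\psi_a\rangle$ are $(\beta_i,0)$ if $a_i=0$, and $(0,\beta_i)$ if $a_i=1$. Also $\beta_i\ge\beta$.

In the first case we may therefore take $g=\beta/2-\beta/4=\beta/4$. In the second case, the noise multiplies the two expectations by $1-\eta$ and $(1-\eta)^2$, respectively, so we may take $g=\beta(1-\eta)^2/2$. $\square$
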